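# HIDE-AND-SEEK WITH DIRECTIONAL SENSING ON WORST-CASE LAYOUTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A treasure is hidden at one of $m$ known points of the unit square. A searcher may visit $s$ sensors, each of which reports the side of its line on which the treasure lies. For uniformly random points, Borri, Bopardikar, Hespanha and Di Benedetto obtained expected distance $O(\ln m)$ with about $m/\ln^2 m$ sensors. We allow arbitrary points and let the sensors be placed with knowledge of them, keeping the directions of the lines independent and uniform. We prove that, on the worst layout and with the best placement, the expected value of the game is $\Theta(1+\sqrt m\,\ln s/s^{3/2})$. Hence order $m^{1/3}\ln^{2/3}m$ sensors are necessary and sufficient to keep it bounded on every layout. For an individual layout, a capacity determines the number of sensors needed, up to a factor $O(\ln^2 m)$ in that number and a constant factor in the distance. If the lines are instead chosen by the designer, or by an adversary, the worst-case number is $m^{1/3}$, respectively $m^{1/2}$, up to logarithmic factors.

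## 1. INTRODUCTION

A searcher who must inspect $m$ points of a unit square may have to travel a distance of order $\sqrt m$. Directional sensors shorten the search, but reading them also takes travel. This paper asks how much $s$ such sensors can save when nothing is assumed about the layout of the points.

The game is that of [BBHD11]. Its Divide-and-Search heuristic uses a grid of $\lceil m/\ln^2m\rceil$ sensors and covers an expected distance $O(\ln m)$. That analysis needs independent uniform points, and the accompanying lower bound is a constant. The authors discuss robustness to the geometry of the points without proving a bound for general geometries. We determine the best possible such bound, over all sensor placements and all search policies.

**Related Work.** The game without sensors appears in [BBHPD10], and a recent variant lets the hider observe part of the route [SBSMD26]. If a half-plane hint is available at every point of the plane, a treasure at distance $D$ can be approached to unit distance at cost $O(D)$ [BDPP20]. We know of no published lower bound on the number of sensors needed in the game of [BBHD11].

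Our upper bounds use point sets that pierce all large convex sets. When size means mass under an arbitrary distribution, these are the weak $\varepsilon$-nets of [ABFK92]. In the plane, $O(\varepsilon^{-3/2-\gamma})$ points suffice for each $\gamma>0$ [Rub22], and a recent preprint obtains $O(\varepsilon^{-3/2})$ [WN27]. When size means area, they are the subject of Danzer's problem [BW71], [SW16]. Related cutting and piercing problems for cardinality are treated in [HZ22]. Here size means tour length. The logarithm in our main lower bound has the same origin as in the largest cells of Poisson line tessellations [CH16], although our lines pass through points chosen to defeat the construction.

**Contributions.** Suppose that a designer sees the layout and then places the sensors. We prove the following bounds on the worst-case value of the game, up to absolute constants, for all $m\ge1$ and $s\ge2$.

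| Directions of the lines | Lower bound | Upper bound |
|---|---|---|
| independent and uniform, as in [BBHD11] (expected value) | $1+\sqrt m\,\ln s/s^{3/2}$ | $1+\sqrt m\,\ln s/s^{3/2}$ |
| chosen by the designer | $1+\sqrt m/(s^{3/2}\sqrt{\ln s})$ | $1+\sqrt m/s^{3/2}$ |
| chosen by an adversary | $1+\sqrt m/s$ | $1+\sqrt m\,\ln s/s$ |

The first row is the main result. Its lower bound comes from an explicit layout of about $2s$ small clusters: wherever the sensors stand, some cluster is very likely to be missed by every line. This bound makes no claim about uniformly random layouts. The upper bound holds on every layout against an optimal hider. Unlike the grid of [BBHD11], our placement depends on the layout, and we show that a fixed placement needs $\Omega(\sqrt m)$ sensors to achieve bounded cost on all layouts.

The main geometric tool is a near-linear net theorem for tour length. For any $n$ points in the unit square and any $t\ge2$, there are $O(t\ln t)$ points such that the original points in any open convex set avoiding them have a tour of length $O(1+\sqrt n/t)$. We also give a linear program that approximates the number of randomly oriented sensors needed for each individual layout.

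**Organization.** Section 2 defines the game, and Section 3 develops the tools. Section 4 proves the main result. Section 5 treats individual layouts, and Section 6 treats the other two rules for the directions.

## 2. PROBLEM FORMULATION

Let $\mathcal E=[0,1]^2$, with centre $o$. A *layout* is a nonempty set $P\subset\mathcal E$ of at most $m$ candidate points. A *deployment* is a set $Q\subset\mathcal E\setminus P$ of at most $s$ sensors. Each sensor carries a line that passes through it and avoids $P$.

The hider puts the treasure at a point of $P$. The searcher knows $P$, $Q$ and the lines, starts at $o$, and travels among sensors and candidates. When she visits a sensor she *reads* it, learning which side of its line contains the treasure. The cost is the distance covered until she visits the treasure. Let $V$ be the value of this finite zero-sum game in mixed policies. We sometimes describe routes with other waypoints, which can be shortcut.

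A *cell* is a component of the complement of all the lines. The *current region* $\mathcal R$ is the intersection of the open half-planes read so far. It is open and convex, and it contains the treasure. Since each sensor lies on its own line, **$\mathcal R$ contains no sensor that has been read.**

We study
$$W_{\rm rand}(m,s)=\sup_P\inf_Q\mathbb E[V],\qquad W_{\rm aim}(m,s)=\sup_P\inf_{Q,\,\rm lines}V,\qquad W_{\rm adv}(m,s)=\sup_P\inf_Q\sup_{\rm lines}V,$$
where the expectation is over independent uniform directions. All three are non-increasing in $s$. All are at least $1/\sqrt2$, since $P$ may contain a corner.

We write $|K|$ for area, $\operatorname{per}(K)$ for perimeter, and $\tau(X)$ for the length of a shortest closed tour through a finite set $X$. A closed square $S$ has side $\ell_S$, and $3S$ is the concentric square of side $3\ell_S$. The letters $c,C$ denote positive absolute constants that may change from line to line.

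## 3. PRELIMINARIES

### 3.1. Geometric Preliminaries.

We use a standard consequence of Kruskal's algorithm. In a finite weighted complete graph, let $\kappa(u)$ be the number of components formed by the edges of weight at most $u$. Then a minimum spanning tree has weight
$$\int_0^\infty(\kappa(u)-1)\,du.\tag{3.1}$$

The first lemma localizes the classical $O(\sqrt n)$ tour bound [Few55].

**Lemma 3.1** (Tour length bound). *Let $P$ consist of $n\ge1$ points, and let $K$ be a nonempty bounded open convex set. Then*
$$\tau(P\cap\overline K)\le\operatorname{per}(K)+\frac4\pi\int_K\frac{dx}{\operatorname{dist}(x,P)}\le\operatorname{per}(K)+5\sqrt{n|K|}.$$

*Proof of Lemma 3.1.* Take the complete Euclidean graph on $P\cap K$, and add a vertex $*$ joined to each $p$ with weight $\operatorname{dist}(p,\partial K)$. At threshold $u$, choose one point from each component not containing $*$. The open discs of radius $u/2$ about these points are disjoint and lie in $K$. Hence
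$$\kappa(u)-1\le\frac4{\pi u^2}\,\big|\{x\in K:\operatorname{dist}(x,P)<u/2\}\big|.$$
By (3.1) and Fubini's theorem, a minimum spanning tree has weight at most $\frac2\pi\int_K dx/\operatorname{dist}(x,P)$. Draw its edges to $*$ as shortest segments to $\partial K$. Traversing $\partial K$ once and every tree edge twice gives the first inequality.

For the second, the integral is at most $\int_0^\infty\min\{|K|,\pi n/\lambda^2\}\,d\lambda=2\sqrt{\pi n|K|}$. $\square$

In particular, $V\le C\sqrt m$ always. The next lemma is the source of all our lower bounds. Its proof is a moat-packing argument of the kind familiar from [GW95].

**Lemma 3.2** (Hiding in one cell). *If $X\subset P$ lies in a single cell, then $V\ge\tau(X)/16$.*

*Proof of Lemma 3.2.* We may assume that $X$ has at least two points. They all produce the same readings. Each pure policy therefore determines one path from $o$, which the searcher follows until she finds the treasure, wherever in $X$ it lies. Draw this path from an optimal mixed policy and truncate it at length $2V$. By Markov's inequality, each $p\in X$ lies on the truncated path with probability at least $1/2$.

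Let $g(x)=\operatorname{dist}(x,X\cup\{o\})$, and define $\kappa$ for $X\cup\{o\}$. The set $\{g\le r\}$ has $\kappa(2r)$ components. To enter one that does not contain $o$, the path must meet its boundary. So the expected number of times at which $g=r$ on the truncated path is at least $(\kappa(2r)-1)/2$.

The integral over $r$ of this number of times is the total variation of $g$ along the path. It is at most $2V$, because $g$ is 1-Lipschitz. By (3.1), $X\cup\{o\}$ has a spanning tree of length at most $8V$. Doubling the tree gives $\tau(X)\le16V$. $\square$

For real $n\ge4$, an *$n$-cluster* in a disc of radius $\delta$ is a concentric $k\times k$ grid of spacing $\delta/k$, where $k=\lfloor\sqrt n\rfloor$. It has at most $n$ points and tour length at least $k\delta\ge\delta\sqrt n/2$. Thus, if $P$ contains this cluster and no line meets the disc,
$$V\ge\delta\sqrt n/32.\tag{3.2}$$

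**Proposition 3.3** (Inscribed polygons [Sas39]). *For $k\ge3$, a planar convex body $K$ contains a convex polygon with at most $k$ vertices and area at least $\frac k{2\pi}\sin\frac{2\pi}k\,|K|$.*

This fraction exceeds $1/3$ for $k=3$, and it is always at least $1-7/k^2$.

### 3.2. Random sampling.

**Theorem 3.4** ($\varepsilon$-nets [HW87], [BEHW89]). *Consider a probability distribution on points, with open triangles as ranges, or on lines, with the sets of lines separating two given points as ranges. Let $0<\varepsilon,\beta\le1$. With probability at least $1-\beta$, an independent sample of size at least $C\varepsilon^{-1}\ln(2/(\varepsilon\beta))$ meets every range of probability at least $\varepsilon$.*

Both cases are instances of the theorem for families of bounded VC-dimension.

**Lemma 3.5** (Separation probability). *Let $q$ be uniform on the boundary of a square $S$, and let $x,y\in3S$. A line through $q$ with uniform direction separates $x$ from $y$ with probability at least $\|x-y\|/(300\,\ell_S)$.*

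*Proof of Lemma 3.5.* Scale so that $\ell_S=1$, and let $\Lambda$ be the line through $x\neq y$. Given $q$, the probability is
$$\frac{\angle xqy}\pi\ge\frac{\sin\angle xqy}{\pi}=\frac{\|x-y\|\operatorname{dist}(q,\Lambda)}{\pi\|q-x\|\|q-y\|}\ge\frac{\|x-y\|\operatorname{dist}(q,\Lambda)}{8\pi}.$$
On two opposite sides of $S$, the signed distance to $\Lambda$ is affine with absolute slope at least $1/\sqrt2$. Its mean absolute value on each of these sides is at least $1/(4\sqrt2)$. Hence $\mathbb E[\operatorname{dist}(q,\Lambda)]\ge1/(8\sqrt2)$, and $64\sqrt2\,\pi<300$. $\square$

### 3.3. Nets for tour length.

**Theorem 3.6** (Tour nets). *Let $P$ be a set of $n$ points in a square $S$, and let $k\ge0$ be an integer. There is a set $Q\subset S$ of at most $k$ points, avoiding any prescribed finite set, such that every open convex set $K$ disjoint from $Q$ satisfies*
$$\tau(P\cap K)\le C\ell_S\Big(1+\sqrt n\,\frac{\ln(k+2)}{k+1}\Big).$$

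We call $Q$ a *tour net for $P$ with budget $k$*. The general weak-net bounds quoted above, applied to the measure $dx/\operatorname{dist}(x,P)$, would give only $k^{-2/3}$ in place of the last fraction. We gain because this measure has large density only on small sets.

*Proof of Theorem 3.6.* Assume $\ell_S=1$ and $n\ge1$. For each $t\ge2$, we construct $O(t\ln t)$ points that give the bound $C(1+\sqrt n/t)$. The theorem follows with $t=c(k+1)/\ln(k+2)$. If this number is less than 2, then $Q=\emptyset$ works by Lemma 3.1.

Put $A_0=S$ and, for $j\ge1$,
$$A_j=\{x\in S:\operatorname{dist}(x,P)\le2^{-5j}/\sqrt n\}.$$
Then $|A_j|\le\pi2^{-10j}$ for all $j\ge0$. Let $\alpha_j=2^{-9j}/t$.

If $|A_j|<\alpha_j$, which holds for all large $j$, set $Q_j=\emptyset$. Otherwise apply Theorem 3.4 to the uniform distribution on $A_j$, with $\beta=1/2$ and $\varepsilon=\alpha_j/|A_j|\ge2^j/(\pi t)$. This gives a net $Q_j$ of $O(2^{-j}t\ln t)$ points. A random sample almost surely avoids the prescribed set. The union $Q=\bigcup_jQ_j$ has $O(t\ln t)$ points, and every open triangle $T$ disjoint from $Q$ satisfies
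$$|T\cap A_j|<\alpha_j\qquad\text{for all }j\ge0.\tag{3.3}$$

Let $K$ be open, convex and disjoint from $Q$, with $P\cap K\neq\emptyset$. Put $K'=K\cap\operatorname{int}S$, so that $P\cap K\subset\overline{K'}$. Proposition 3.3 for triangles and (3.3) with $j=0$ give $|K'|\le3/t$.

For $j\ge1$, Proposition 3.3 gives a polygon in $\overline{K'}$ with at most $2^{3j}$ vertices that omits area at most $21\cdot2^{-6j}/t$. Triangulate it and apply (3.3) to the interior of each triangle. We obtain
$$|K'\cap A_j|\le2^{3j}\alpha_j+21\cdot2^{-6j}/t=22\cdot2^{-6j}/t,$$
and this bound also holds for $j=0$. On $A_j\setminus A_{j+1}$ we have $1/\operatorname{dist}(x,P)\le2^{5j+5}\sqrt n$. Therefore
$$\int_{K'}\frac{dx}{\operatorname{dist}(x,P)}\le\sum_{j\ge0}2^{5j+5}\sqrt n\cdot\frac{22\cdot2^{-6j}}t\le\frac{C\sqrt n}t.$$
Lemma 3.1 and $\operatorname{per}(K')\le4$ finish the proof. $\square$

## 4. RANDOMLY ORIENTED SENSORS

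We spend half of the sensors on locating the treasure coarsely. The other half are shared among small tiles in proportion to their numbers of candidates. Let $A$ be a large absolute constant, and let $s$ be sufficiently large.

---

**Algorithm 1: Survey-and-Refine**

**Assumes:** $\mathcal E$ is divided into square tiles of side $\delta=1/\lfloor s/(A\ln s)\rfloor$. Each candidate is assigned to one tile containing it. Tile $D$ receives the set $P_D$, of size $n_D$.

**Deployment:**
- Place $\lfloor s/2\rfloor$ sensors independently and uniformly on $\partial\mathcal E$.
- In each tile $D$, place a tour net $Q_D$ for $P_D$ with budget $k_D=\lfloor n_Ds/(2m)\rfloor$.

**Search:**
- Walk around $\partial\mathcal E$ and read its sensors.
- For each tile $D$ meeting $\mathcal R$, read all of $Q_D$ along a shortest tour, and then tour $P_D\cap\mathcal R$.

---

**Lemma 4.1** (Performance of Algorithm 1). *For all sufficiently large $s$, every layout admits a deployment with $\mathbb E[V]\le C(1+\sqrt m\,\ln s/s^{3/2})$.*

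*Proof of Lemma 4.1.* At most $s$ sensors are used. Apply Lemma 3.5 and Theorem 3.4 to the boundary lines, with $\varepsilon=\delta/300$ and $\beta=s^{-2}$. The required sample size is $O(s/A)$, which is less than $\lfloor s/2\rfloor$ for large $A$. So, with probability at least $1-s^{-2}$, these lines separate every two points of $\mathcal E$ at distance at least $\delta$.

On this event, $\mathcal R$ meets at most four tiles after the boundary walk. In each of them, reading $Q_D$ costs at most $4\delta+5\delta\sqrt s=O(1)$, by Lemma 3.1. Afterwards $\mathcal R$ is disjoint from $Q_D$. Theorem 3.6 and the inequality $\ln(1+x)\le\sqrt x$ give
$$\tau(P_D\cap\mathcal R)\le C\delta\Big(1+\sqrt{\frac{n_D}{k_D+1}}\Big)\le C\delta\Big(1+\sqrt{\frac{2m}s}\Big).$$
The total cost is thus $O(1+\sqrt m\,\ln s/s^{3/2})$ for every treasure position.

On the complementary event we use $V\le C\sqrt m$, which adds $O(\sqrt m/s^2)$ to the expectation. Some fixed choice of the boundary positions does at least as well as the average. $\square$

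We next construct a layout on which no deployment and no policy does better.

**Lemma 4.2** (A hard layout). *For all sufficiently large $s$ and all $m\ge16s$, there is a layout such that, for every deployment,*
$$\mathbb P\big(V\ge c\sqrt m\,\ln s/s^{3/2}\big)\ge1-Cs^{-1/4}\ln s.$$

*Proof of Lemma 4.2.* Let $k=\lceil\sqrt{2s}\,\rceil$ and $N=k^2$, so that $2s\le N\le4s$. Divide $\mathcal E$ into $N$ tiles of side $1/k$. About the centre $z_a$ of each tile $a$, draw a disc of radius
$$\delta=\frac{\ln s}{512\,s}\le\frac1{4k}.$$
The layout consists of an $(m/N)$-cluster in each disc. By (3.2), it suffices to show that some disc is missed by every line with the stated probability.

Fix sensors $q_1,q_2,\dots$, at most $s$ in number. Call a tile and its disc *free* if the interior of the tile contains no sensor. At least $N/2$ tiles are free. Line $i$ meets the free disc $a$ with probability
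$$p_{ia}=\frac2\pi\arcsin\frac\delta{\|q_i-z_a\|}\le\frac\delta{\|q_i-z_a\|}\le2k\delta\le\frac12.$$
Choose a tile containing $q_i$. For $1\le r<k$, the $r$th ring of tiles around it has at most $8r$ members, whose centres are at distance at least $r/(2k)$ from $q_i$. Hence
$$\sum_{a\text{ free}}p_{ia}\le2k\delta+16k(k-1)\delta\le16N\delta.\tag{4.1}$$
The average of $\sum_ip_{ia}$ over the free tiles is therefore at most $32s\delta=(\ln s)/16$.

Let $Z$ count the free discs missed by every line. Independence, the bound $1-p\ge e^{-2p}$ for $0\le p\le1/2$, and Jensen's inequality give
$$\mathbb E[Z]\ge\sum_{a\text{ free}}\exp\Big(-2\sum_ip_{ia}\Big)\ge\frac N2s^{-1/8}\ge s^{7/8}.$$

Let $Z_i$ be the same count with line $i$ ignored, and let $H_i$ be the number of free discs met by line $i$. Then $|Z-Z_i|\le H_i$. Also $H_i\le2k$, since a line meets the interiors of at most $2k$ tiles. As $Z_i$ does not depend on line $i$, the Efron–Stein inequality [BLM13, Theorem 3.1] and (4.1) give
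$$\operatorname{Var}(Z)\le\sum_i\mathbb E[(Z-Z_i)^2]\le2k\sum_i\mathbb E[H_i]\le32kNs\delta\le Cs^{3/2}\ln s.$$
By Chebyshev's inequality, $\mathbb P(Z=0)\le Cs^{-1/4}\ln s$. $\square$

The two lemmas yield the main result.

**Theorem 4.3** (Worst-case value). *For all $m\ge1$ and $s\ge2$,*
$$c\Big(1+\frac{\sqrt m\,\ln s}{s^{3/2}}\Big)\le W_{\rm rand}(m,s)\le C\Big(1+\frac{\sqrt m\,\ln s}{s^{3/2}}\Big).$$
*In particular, $W_{\rm rand}(m,s(m))$ stays bounded as $m\to\infty$ if and only if $s(m)=\Omega(m^{1/3}\ln^{2/3}m)$.*

*Proof of Theorem 4.3.* Fix a large constant $s_0$. For $s\ge s_0$, the upper bound is Lemma 4.1. The lower bound follows from $W_{\rm rand}\ge1/\sqrt2$ and Lemma 4.2, since the second term is bounded when $m<16s$.

For $s<s_0$, use $W_{\rm rand}(m,s_0)\le W_{\rm rand}(m,s)\le C\sqrt m$. Finally, the bounds are $O(1)$ exactly when $s^3/\ln^2s=\Omega(m)$. $\square$

*Remark* 4.4 (The placement must depend on the layout). Fix $Q$ first, and take $\delta=1/(64s)$ in the proof of Lemma 4.2. By (4.1), some free disc has $\sum_ip_{ia}\le1/2$. An $m$-cluster in that disc gives $\mathbb E[V]\ge c\sqrt m/s$. So any fixed placement, including the grid of [BBHD11], needs $\Omega(\sqrt m)$ sensors to achieve bounded cost on all layouts.

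## 5. FORMULATION AS A CAPACITY PROBLEM

A given layout may need far fewer sensors than the worst one. Fix $P$ and a distance $L\ge1$. A *dyadic square of level $j$* is a closed square of the $2^j\times2^j$ subdivision of $\mathcal E$. Call such a square $D$ *heavy* if $\tau(P\cap D)>L$. Ancestors of heavy squares are heavy. Lemma 3.1 gives $\tau(P\cap D)\le9\ell_D\sqrt m$, so for $m\ge2$ there are $O(m)$ heavy squares, on $O(\ln m)$ levels.

Define
$$\varphi_D(q)=\frac{\ell_D}{\ell_D+\operatorname{dist}(q,D)},\qquad \operatorname{cap}_L(P)=\min\Big\{\nu(\mathcal E):\int\varphi_D\,d\nu\ge1\text{ for all heavy }D\Big\},$$
where $\nu$ ranges over finite nonnegative measures on $\mathcal E$. The minimum exists by compactness. This linear program asks for the least charge whose Coulomb potential, smoothed at scale $\ell_D$, is at least $1/\ell_D$ at each heavy square.

**Theorem 5.1** (Individual layouts). *Let $m\ge2$ and $L\ge1$, let $P$ be any layout, and let the directions be independent and uniform. Then:*

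(1) *every deployment with $\mathbb E[V]\le L/32$ has at least $\operatorname{cap}_L(P)/4$ sensors;*

(2) *some deployment of at most $C\operatorname{cap}_L(P)\ln^2m$ sensors has $\mathbb E[V]\le CL$.*

*Proof of Theorem 5.1.* For the first claim, let $D$ be heavy. If no line meets $D$, then $V>L/16$ by Lemma 3.2. So some line meets $D$ with probability at least $1/2$. Comparison with the circumscribed disc shows that a random line through $q$ meets $D$ with probability at most $\min\{1,\ell_D/\operatorname{dist}(q,D)\}\le2\varphi_D(q)$. Hence the measure with mass 4 at each sensor is feasible.

For the second claim, take an optimal $\nu$. Call a heavy square $S$ *active* if $\nu(3S)\ge1/8$. On the boundary of each active $S$, place $\lceil A\nu(3S)\ln m\rceil$ independent uniform sensors, where $A$ is a large constant. A point belongs to at most 16 of the squares $3S$ of one level. Thus $O(\nu(\mathcal E)\ln^2m)$ sensors are used.

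Let $D$ be heavy, with chain of ancestors $D=S_0\subset S_1\subset\dots\subset\mathcal E$. If $i\ge1$ and $q\notin3S_{i-1}$, then $\varphi_D(q)\le2^{1-i}$. Therefore
$$1\le\int\varphi_D\,d\nu\le\sum_i2^{1-i}\nu(3S_i).$$
Inactive squares contribute at most $1/2$ to the last sum, so
$$\sum_{i:\,S_i\text{ active}}2^{-i}\nu(3S_i)\ge\frac14.\tag{5.1}$$

Let $x,y\in P\cap3D$ satisfy $\|x-y\|\ge\ell_D/2$. By Lemma 3.5, each sensor placed for $S_i$ separates them with probability at least $2^{-i}/600$. By (5.1), the probability that no sensor of the chain separates them is at most $m^{-A/2400}$. There are $O(m^3)$ triples $(D,x,y)$. For large $A$, all these separations therefore occur with probability at least $1-1/m$. Assume that they do.

The searcher proceeds in rounds $j=0,1,\dots$. Let $X_j=P\cap\mathcal R$ at the start of round $j$. We maintain that $X_j$ has diameter at most $2^{-j}$ in the maximum norm, which is true for $j=0$. It then meets at most nine squares of level $j$.

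- If none of these squares is heavy, she tours their candidates and finishes, at cost $9L+O(1)$.
- Otherwise she walks around each of them and reads its sensors. Let $D$ be a heavy one, so that $X_j\subset3D$. The ancestor of $D$ at any level $i\le j$ meets $X_i\supset X_j$, so its sensors have been read. Hence $X_{j+1}$ has diameter less than $2^{-j-1}$.

The search ends because there are finitely many heavy squares. Each round of the second kind stays within $O(2^{-j})$ of the treasure and costs $O(2^{-j})$. The total is $9L+O(1)$. The exceptional event adds $O(\sqrt m/m)$ to $\mathbb E[V]$, and averaging fixes the positions. $\square$

## 6. AIMED AND ADVERSARIAL LINES

### 6.1. Aimed lines.

Control of the directions gains only logarithmic factors in the worst case. The lower bound uses a random construction of the kind used for tube occupancy [Car09], [DZ24].

**Theorem 6.1** (Aimed lines). *For all $m\ge1$ and $s\ge2$,*
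$$c\Big(1+\frac{\sqrt m}{s^{3/2}\sqrt{\ln s}}\Big)\le W_{\rm aim}(m,s)\le C\Big(1+\frac{\sqrt m}{s^{3/2}}\Big).$$

*Proof of Theorem 6.1.* For the upper bound, we may assume $k=\lfloor s/3\rfloor\ge1$. Use $k$ horizontal and $k$ vertical lines, avoiding $P$, to cut $\mathcal E$ into rectangles with sides at most $1/k$. Use at most $k$ further parallel lines, in a generic direction, to split $P$ into groups of at most $\lceil m/k\rceil$ points. Put the sensors at distinct points where these lines meet $\partial\mathcal E$. One walk around $\partial\mathcal E$ reads them all. By Lemma 3.1, the remaining candidates have a tour of length $O(1+\sqrt m/k^{3/2})$.

For the lower bound, put $\delta=1/(24s)$. Discretizing direction and offset gives $O(s^2)$ strips of width $4\delta$ with the following property: for any line meeting $\mathcal E$, one strip contains all points of $\mathcal E$ within distance $\delta$ of that line.

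Choose $N$ centres independently and uniformly in $[1/4,3/4]^2$. A given strip contains a given centre with probability at most $8\sqrt2\,\delta<1/(2s)$. So the probability that some $s$ of the strips cover all the centres is at most $(Cs^2)^s2^{-N}$. This is less than 1 for some $N=O(s\ln s)$.

We obtain $N$ discs of radius $\delta$ such that any $s$ lines miss one of them. If $m\ge4N$, put an $(m/N)$-cluster in each disc and apply (3.2). Otherwise the claimed bound is $O(1)$. $\square$

### 6.2. Adversarial lines.

Here the coarse localization must work for every choice of directions. We use a multiscale family of lattices, in the spirit of [BW71], and read only a short part of each. The step that either shrinks a box or finds a thin region is related to the rectangle reduction of [BDPP20].

**Theorem 6.2** (Adversarial lines). *For all $m\ge1$ and $s\ge2$,*
$$c\Big(1+\frac{\sqrt m}s\Big)\le W_{\rm adv}(m,s)\le C\Big(1+\frac{\sqrt m\,\ln s}s\Big).$$

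*Proof of Theorem 6.2.* For the lower bound, let $P$ be a $k\times k$ grid of spacing $1/k$, with $k=\lfloor\sqrt m\rfloor$. The adversary gives all lines one generic direction. Some cell then contains at least $k^2/(s+1)$ candidates. If this number is at least 2, Lemma 3.2 gives $V\ge k/(16(s+1))$. Otherwise $\sqrt m/s=O(1)$.

For the upper bound, let $t=cs/\ln s$ with $c$ small. We may assume $t\ge2$. Put $J=\lceil\log_2\sqrt t\,\rceil$, and deploy three disjoint groups of sensors, all avoiding $P$.

- For $1\le j\le J$, the *level-$j$ segments* are the chords $x=i2^{-j}$ and $y=i2^{-j}$ of $\mathcal E$, for $0<i<2^j$. On each, place $\lfloor t2^{-j}\rfloor$ sensors that divide it into pieces shorter than $2^j/t$.
- Let $Q_2$ be a tour net for $P$ in $\mathcal E$ with budget $\lfloor s/3\rfloor$.
- Let $Q_1$ be a tour net for $Q_2$ in $\mathcal E$ with budget $\lfloor t\rfloor$.

The total is at most $2tJ+s/3+t\le s$.

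The searcher first reduces the area of $K=\mathcal R\cap\operatorname{int}\mathcal E$ to at most $32/t$. At the start of round $j$, the bounding box of $K$ has sides at most $8\cdot2^{-j}$, which is true for $j=1$. She reads all level-$j$ sensors in this box, at cost $O(2^{-j})$. If the new box has sides at most $4\cdot2^{-j}$, she goes on to the next round.

Otherwise she stops this phase. One projection of $K$, say the horizontal one, is longer than $4\cdot2^{-j}$. Its middle half contains the abscissa of a vertical level-$j$ segment. The chord of $K$ there contains no level-$j$ sensor, so its length is at most $2^j/t$. Chord length is a nonnegative concave function of the abscissa, so every vertical chord has length at most $4\cdot2^j/t$. Hence $|K|\le32/t$.

If she passes all $J$ rounds, then $|K|\le16\cdot4^{-J}\le16/t$. The boxes are nested, so in both cases this phase costs $O(1)$.

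Next she reads $Q_1\cap\mathcal R$. By Lemma 3.1, this costs $O(1+\sqrt{t|K|})=O(1)$. Now $\mathcal R$ avoids $Q_1$, so Theorem 3.6 lets her read $Q_2\cap\mathcal R$ at cost $O(1+\sqrt s\,\ln s/t)=O(1)$. Then $\mathcal R$ avoids $Q_2$, and she tours $P\cap\mathcal R$ at cost $O(1+\sqrt m\,\ln s/s)$. $\square$

*Remark* 6.3 (The remaining logarithm). Removing $\ln s$ from this upper bound would give a positive answer to the planar Danzer–Rogers question, which asks whether $O(1/\varepsilon)$ points can pierce all convex subsets of $\mathcal E$ of area $\varepsilon$ [SW16]. To see this, let $P$ be the $s\times s$ grid of spacing $1/s$, and suppose that $Q$ gives $V=O(1)$ for all lines. If an open convex set $K\subset\mathcal E$ avoids $Q$, the adversary can make every line miss a closed half-size copy of $K$ inside $K$. That copy contains at least $s^2|K|/4-O(s)$ candidates. Lemma 3.2 then forces $|K|=O(1/s)$.

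## 7. CONCLUSIONS AND FUTURE DIRECTIONS

For randomly oriented sensors placed with knowledge of the layout, we determined the worst-case expected value of the game up to a constant factor. Bounded distance on every layout is achievable with order $m^{1/3}\ln^{2/3}m$ sensors, and a lattice of small clusters shows that no smaller order suffices. Aiming the lines leaves the exponent at $1/3$, while adversarial lines raise it to $1/2$.

Theorems 5.1, 6.1 and 6.2 leave logarithmic gaps that we have not closed. It would also be interesting to know whether near-linear tour nets exist in every dimension, and how the bounds change when readings can be wrong.
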